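# Chaos and Perpetual Mode Hopping Between Isolated Points in GAN Training with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isolated Points Model of Becker, Pandit, Rangan and Fletcher describes GAN training when the true points are many kernel widths apart. It exhibits three outcomes for a generated point: convergence to a true point, approximate mode collapse, and divergence. This paper shows that no amount of separation makes that list complete or makes the isolated regions decouple. For every sufficiently spread planar dataset in general position, and an interval of learning-rate ratios, a generated point can visit the true points in *any* prescribed infinite order. On a ring of many true points, for every ratio above the threshold for straight-line divergence, we prove (i) that exponentially many visiting orders occur at large spacing, and (ii) that at any given spacing, an open set of initializations, including some with zero discriminator, hops from mode to mode forever. The proofs treat a diverging point as a ray that each true point bends.

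## 1 Introduction

A Generative Adversarial Network (GAN) is trained by updating a generator and a discriminator against each other. No loss has to decrease along the way, so knowing the stable equilibria need not tell us where training goes.

Becker, Pandit, Rangan and Fletcher [1] introduced a tractable setting for this question. Both distributions are finite sets of point masses, the discriminator is a kernel model, and each true point lies in an *isolated region* that has negligible kernel interaction with the others. Assuming that generated points never change region, they study the equilibria of each region separately. They also show that a point far from all the data can travel along a straight line, pushed by the discriminator's memory of its earlier positions.

One might hope to turn this into a global theory, in which sufficient separation forces each generated point either to settle in one region or to diverge. We prove that this is impossible. The motion that causes divergence also carries points between regions, in a time that is only linear in their distance.

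**Main Contributions.** All results concern the discrete updates of [1], with the RBF kernel and small step sizes.

1. *Arbitrary itineraries.* On any well-spread planar dataset in general position, every sequence of regions is visited by some training run, provided the learning-rate ratio is slightly above the divergence threshold (Theorem 1).
2. *Chaos at every ratio above the threshold.* On a ring, the number of visiting orders grows exponentially with their length (Theorem 2).
3. *A third stable failure mode.* On a ring with any given spacing and enough true points, perpetual hopping occurs for an open set of starting positions and all small initial discriminators (Theorem 3).

**Prior work.** The closest results are [1] and its sequel [2], which computes local convergence rates. Both fix the assignment of generated points to regions. The divergent solution in [1, Theorem 3] requires a specially prepared discriminator, and its stability is not addressed. The Dirac-GAN [3] oscillates around a single true point.

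Hopping on ring-shaped data is a familiar experimental observation [4]. Durr et al. [5] reproduce it numerically in a particle model and explain it heuristically. Cycles have been proved for constructed min-max objectives [6, 7, 8], and chaos in the sense of volume expansion for bilinear games [9]. We know of no earlier proof of recurrent transport between isolated regions in the model of [1].

Several ideas come from elsewhere. Our memory equation is an inertia-free relative of the walking-droplet equation [10], whose response to weak forces was expanded formally in [11]. Building itineraries from separated scatterers is classical in Hamiltonian mechanics [12, 13]. The proof of Theorem 3 uses second-order averaging [14]. We justify these pictures for the training dynamics, which are dissipative and have infinite memory.

## 2 Model

**Updates.** There are true points $x_i\in\mathbb R^d$ with masses $p_i$, and $N_g$ generated points $y_j$, each with mass $\tilde p$. With $K_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$, the updates of [1] are

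$$
f^{k+1}=f^k+\eta_d\Big(\sum_i p_iK_\sigma(\cdot,x_i)-\tilde p\sum_jK_\sigma(\cdot,y_j^k)-\lambda f^k\Big),\qquad
y_j^{k+1}=y_j^k+\eta_g\tilde p\,\nabla f^k(y_j^k).
$$

**Normalization.** Measure lengths in units of $\sigma$ and the discriminator in units of $\tilde p/\lambda$. For scalar or vector $z$, write $K(z)=e^{-|z|^2/2}$ and $g(z)=zK(z)$. The updates become

$$
f^{k+1}=(1-h)f^k+h\Big(F-\sum_jK(\cdot-y_j^k)\Big),\qquad y_j^{k+1}=y_j^k+h\kappa\nabla f^k(y_j^k), \tag{1}
$$

where

$$
F=\sum_{i\ge1} w_iK(\cdot-x_i),\qquad w_i=\frac{p_i}{\tilde p},\qquad h=\eta_d\lambda,\qquad \kappa=\frac{\eta_g}{\eta_d}\,\frac{\tilde p^{\,2}}{\lambda^2\sigma^2}.
$$

As in [1, Theorem 1], we fix the ratio of the learning rates and take the steps small. That is, $\kappa$ is fixed and $h$ is small.

**Free speed.** In the limit $h\to0$, a point far from the data can move along a line at constant speed $v>0$ exactly when

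$$
\kappa\int_0^\infty se^{-s}K(vs)\,ds=1. \tag{2}
$$

This equation has a solution if and only if $\kappa>1$. The solution is unique, and $v\to0$ as $\kappa\downarrow1$. We assume $\kappa>1$ throughout. For comparison, the planar experiments in [1] have $\kappa=625/\sigma^2$.

## 3 Arbitrary Itineraries

Let $d=2$ and $N_g=1$. Fix distinct points $\bar x_0,\bar x_1,\dots,\bar x_N$, and put $x_i=L\bar x_i$ for a large factor $L$. The true points are $x_1,\dots,x_N$. The region $V_i$ is the open disc of radius $\sqrt L$ around $x_i$, so the kernel between different regions is at most $e^{-cL^2}$. The *itinerary* of a run is the sequence of regions that $y^k$ visits, with consecutive repetitions merged.

The point $x_0$ only marks where training starts. Fix $w_0\in(0,1]$, as small as desired, and initialize with

$$
f^0=-w_0K(\cdot-x_0),\qquad |y^0-x_0|=1. \tag{3}
$$

**Theorem 1.** *Suppose that $N\ge2$ and that no three of $\bar x_0,\dots,\bar x_N$ are collinear. Let $w_1,\dots,w_N>0$ be arbitrary. There is $\kappa_0>1$ such that the following holds for all $\kappa\in(1,\kappa_0)$, all $L\ge L_0(\kappa)$ and all $h\le h_0(\kappa,L)$. Every infinite sequence $i_1,i_2,\dots$ in $\{1,\dots,N\}$ with $i_{n+1}\ne i_n$ is the itinerary of a run initialized as in (3).*

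The data, the hyperparameters and the initial discriminator are the same for all these runs. Only the starting position changes, and it stays on a circle of radius one kernel width. For $N\ge3$ the runs realize $N(N-1)^{n-1}$ visiting orders of length $n$. Two runs can agree for any number of visits and then follow unrelated itineraries. This is the sense in which we call training chaotic.

The theorem covers dilations of the four-point dataset of [1] and of the eight mode centers of [4]. It does not depend on the sign of the excess mass $p_i-\tilde p$, the central parameter in the local analysis of [1].

The condition $\kappa<\kappa_0$ is used to produce sharp turns. On a ring, gentle turns suffice and the condition can be dropped.

**Theorem 2.** *Let $\kappa>1$ be arbitrary and $N\ge N_0(\kappa)$. Let $\bar x_1,\dots,\bar x_N$ be the consecutive vertices of a regular polygon, with $w_i=1/N$, and let $\bar x_0$ be the midpoint of $\bar x_N$ and $\bar x_1$. The following holds for $L\ge L_0$ and $h\le h_0(L)$. Every sequence with $i_1=1$ whose increments modulo $N$ are $1$ or $2$, with no two consecutive increments equal to $2$, is the itinerary of a run initialized as in (3).*

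## 4 Stable Mode Hopping

Theorems 1 and 2 do not say that infinite itineraries occur with positive probability. The next result shows that they can.

A *ring with spacing $L$* consists of $N$ equally spaced points on a circle of circumference $NL$. We use one ring for each generated point, with uniform masses $\tilde p=1/N_g$ and $p_i=1/(NN_g)$. The case $N_g=1$ is a fully collapsed generator on a single ring.

**Theorem 3.** *Let $\kappa>1$, $L>0$, $d\ge2$ and $N_g\ge1$ be arbitrary, and let $N\ge N_0(\kappa,L,d)$. Let the data consist of $N_g$ rings with spacing $L$, placed sufficiently far apart. There are $\nu>0$ and a nonempty open set of initial positions $(y_j^0)$ for which the following holds whenever $h\le\nu$ and $\sup|\nabla f^0|\le\nu$.*

*(a) Each generated point stays within distance $2$ of its circle for all time.*

*(b) It travels around the circle infinitely many times. After a transient, its step length is $h(v+O(1/N))$.*

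*(c) On every sufficiently late lap, it comes within distance $1/2$ of every true point of its ring.*

Thus the generated points neither converge nor diverge. Each comes within half a kernel width of every mode of its ring and then leaves it, however large the spacing $L$ is. The zero discriminator is an admissible initialization. The proof also tolerates any sufficiently small bounded error in the generator's gradient at every step.

## 5 Role of the Kernel History

The discriminator stores a fading trail behind the generated point. We show that this trail drives a point moving along a line to the speed $v$ (Lemma 2), and that straight motion is stable up to a change of direction (Lemma 3).

When the force from the data is weak, let $X$ be a suitable average of the past positions, with unit tangent $\mathbf e$ and arclength $\tau$. To first order, Lemma 4 gives

$$
\frac{d\mathbf e}{d\tau}=\frac{\sqrt{2\pi}}{\beta}\,\Pi_{\mathbf e}\nabla F(X+\ell\mathbf e),\qquad
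\beta:=\sqrt{\frac\pi2}\int_0^\infty e^{-s}(vs)^2K(vs)\,ds. \tag{4}
$$

Here $\Pi_{\mathbf e}$ is the projection orthogonal to $\mathbf e$, and $\ell>0$ depends only on $\kappa$.

A true point of small weight $w$ therefore acts as a lens, which can turn the path through an angle of up to $2\pi e^{-1/2}w/\beta$. This exceeds $3\pi w$ for every $\kappa>1$ (Lemma 1). Following a ring requires $2\pi w$, and skipping a vertex requires $3\pi w$.

The force in (4) is evaluated a distance $\ell$ *ahead* of $X$. This damps oscillations across the ring and is the source of the stability in Theorem 3.

## 6 Conclusion

Separation makes the kernel interaction between regions negligible, but it does not stop transport between them. The local results of [1] therefore cannot be extended to a classification of training outcomes under a separation assumption alone.

Our results have limits. Theorems 1 and 2 concern one generated point, Theorem 3 has many more true points than generated points, and the constants are not explicit. We do not know whether stable hopping occurs when all true and generated masses are equal.

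# Appendix

## A The Memory Equation

For one generated point, unrolling (1) gives

$$
\nabla f^k(y^k)=(1-h)^k\nabla f^0(y^k)+\big(1-(1-h)^k\big)\nabla F(y^k)+\sum_{j=1}^kh(1-h)^{j-1}g(y^k-y^{k-j}).
$$

Interpolate linearly with $y(kh)=y^k$, and set $y(t)=y^0$ for $t<0$. Write $u=y'$ and $z_t(s)=y(t)-y(t-s)$. The velocity $u$ is bounded, $g$ is bounded and Lipschitz, and $(1-h)^{\lfloor s/h\rfloor}-e^{-s}$ is $O(h)$ in both $L^1$ and $L^\infty$. Hence, when $\nabla f^0$ is bounded and Lipschitz,

$$
u(t)=\kappa e^{-t}\nabla f^0(y)+\kappa(1-e^{-t})\nabla F(y)+\kappa\int_0^te^{-s}g(z_t(s))\,ds+\mathrm{err}(t), \tag{5}
$$

with $|\mathrm{err}|\le Ch$ uniformly in time. By Gronwall's inequality, on a bounded time interval, small changes in $y^0$ and uniformly small errors produce uniformly small changes in $u$.

Let $u_t$ be the history of $u$ up to time $t$. We also write (5) as

$$
u(t)=G(u_t)+n(t),\qquad G(u_t):=\kappa\int_0^\infty e^{-s}g(z_t(s))\,ds, \tag{6}
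$$

where $n=\kappa\nabla F(y)+\mathrm{err}+O(e^{-t})$. Since $g(z)=zK(z)$ and $g(0)=0$, we have two identities:

$$
G(u_t)=\int_0^\infty a_t(r)u(t-r)\,dr,\qquad a_t(r):=\kappa\int_r^\infty e^{-s}K(z_t(s))\,ds\ge0, \tag{7}
$$

$$
\frac d{dt}G(u_t)=-G(u_t)+\kappa\Big(\int_0^\infty e^{-s}\nabla g(z_t(s))\,ds\Big)u(t). \tag{8}
$$

Below, $(a*u)(t)=\int_0^\infty a(r)u(t-r)\,dr$, and differential equations hold almost everywhere.

## B Free and Weakly Forced Motion

Constants in this appendix depend only on $\kappa$. Define

$$
a(r)=\kappa\int_r^\infty e^{-s}K(vs)\,ds,\qquad a_\parallel(r)=\kappa\int_r^\infty e^{-s}g'(vs)\,ds,\qquad A(r)=\int_r^\infty a,\qquad m=\int_0^\infty A.
$$

By (2), $A(0)=\int a=1$. Also $m=\frac\kappa2\int_0^\infty s^2e^{-s}K(vs)\,ds$, so $\kappa/(mv^2)=\sqrt{2\pi}/\beta$.

**Lemma 1.** *For every $\kappa>1$: (a) $0\le A\le a$; (b) $\int|a_\parallel|<1$; (c) $\beta<0.4042<\frac23e^{-1/2}$.*

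*Proof.* (a) The function $e^ra(r)$ is decreasing, so $a(r+s)\le e^{-s}a(r)$. Integrate in $s$.

(b) Write $K(vs)=\int\mathbf 1_{s<c}\,d\mu(c)$ for a probability measure $\mu$ on $(0,\infty)$, and put $k_c=(1+c)e^{-c}$. Then (2) reads $\kappa\int(1-k_c)\,d\mu=1$. Since $g'(vs)=\frac d{ds}[sK(vs)]$, integration by parts gives

$$
a_\parallel(r)=\kappa\int\mathbf 1_{r<c}\,(e^{-r}-k_c)\,d\mu(c).
$$

Direct integration gives

$$
\int_0^c|e^{-r}-k_c|\,dr=1-k_c+k_c\Big(2\log(1+c)-(1+c)+\frac1{1+c}\Big).
$$

This is less than $1-k_c$, because $2\log x<x-1/x$ for $x>1$.

(c) Put $x=1/v$ and $M_k=\int_0^\infty s^ke^{-s^2/2-xs}\,ds$. Then $\beta=\sqrt{\pi/2}\,J$, where $J(x)=xM_2$. Integration by parts gives

$$
M_1=1-xM_0,\qquad M_2=M_0-xM_1,\qquad M_3=2M_1-xM_2.
$$

With $T=x+1/x$, it follows that

$$
J'=M_2-xM_3=\frac{(T^2+2)J-2}{T}.
$$

The function $J$ tends to zero at $0$ and at $\infty$. At a critical point outside $(0.8,1.25)$ we have $J=2/(T^2+2)\le 2/6.2025<0.3225$.

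On $[0.8,1.25]$ we have $J'<0$ whenever $J<2/6.2025$. The tabulated normal tail gives $M_0(0.8)=0.7313\ldots$, so $J(0.8)=0.8(1.64M_0-0.8)<0.321$. Hence $J$ decreases on that interval. Thus $J<0.3225$ everywhere, which gives (c). ∎

**Lemma 2 (speed selection).** *Let $u:\mathbb R\to\mathbb R$ be bounded, and positive and $C^1$ on $[0,\infty)$. Suppose that, as $t\to\infty$,*

$$
u(t)=G(u_t)+o(1),\qquad \frac{u'(t)}{u(t)}=-1+\kappa\int_0^\infty e^{-s}g'(z_t(s))\,ds+o(1).
$$

*Then $u(t)\to v$.*

*Proof.* For large $t$, the ratio $u'/u$ is bounded. So if $u(t)$ is small, then $z_t(s)$ is small on a long interval of $s$, and $u'/u\ge(\kappa-1)/2$. Therefore $v_-:=\liminf u>0$. Let $v_+=\limsup u$.

Taking limits of $z_t$ along suitable sequences, each of $v_+$ and $v_-$ can be written as $\kappa\int_0^\infty e^{-s}g(z(s))\,ds$ for some function $z$ with $z(0)=0$ and $v_-\le z'\le v_+$. Since $g(z)=z\int_z^\infty g(c)\,dc$, this integral equals

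$$
\kappa\int_0^\infty g(c)E_c\,dc,\qquad E_c:=\int_{\{z(s)<c\}}e^{-s}z(s)\,ds.
$$

To bound $E_c$, let $\phi$ solve $\phi'=\min(\phi/v_-,\phi/v_+)-1$ on $[0,c]$, with $\phi(c)=-c$. Then $z'(1+\phi'(z))\le\phi(z)$, and so

$$
\frac d{ds}\big[e^{-s}(z+\phi(z))\big]\le-e^{-s}z.
$$

Integrating until $z=c$ gives $E_c\le\phi(0)$. Solved backward from $c$, the function $\phi$ reaches zero after a distance $v_-\log(1+c/v_-)$, and from there on satisfies $\phi'=\phi/v_+-1$. This gives the upper bound in

$$
v_-\Big(1-e^{-c^2\chi(c/v_+)/(v_-v_+)}\Big)\le E_c\le v_+\Big(1-e^{-c^2\chi(c/v_-)/(v_-v_+)}\Big),
$$

where

$$
\chi(x)=\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{s\,ds}{1+xs}.
$$

The lower bound follows in the same way, with $\max$ in place of $\min$.

Apply the upper bound to the representation of $v_+$, and the lower bound to that of $v_-$:

$$
\kappa\int_0^\infty g(c)\Big(1-e^{-c^2\chi(c/v_+)/(v_-v_+)}\Big)dc\le1\le\kappa\int_0^\infty g(c)\Big(1-e^{-c^2\chi(c/v_-)/(v_-v_+)}\Big)dc.
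$$

Since $\chi$ is strictly decreasing, this forces $v_-=v_+$. The common value solves (2). ∎

By Lemma 1, we can fix $\alpha\in(0,1/4]$ such that $\int e^{\alpha r}|a_\parallel|<1$ and $\int e^{\alpha r}(a-A)<1$. Measure the distance from straight motion by

$$
D(t)=\min_{|\mathbf e|=1}\|u_t-v\mathbf e\|,\qquad\|w_t\|=\sup_{r\ge0}e^{-\alpha r}|w(t-r)|.
$$

**Lemma 3 (stability).** *There are $\epsilon_0,c,C>0$ with the following property. If (6) holds on $[t_0,t]$ with $|n|\le\epsilon_0$, and $D(t_0)\le\epsilon_0$, then*

$$
D(t)\le Ce^{-c(t-t_0)}D(t_0)+C\sup_{t_0\le s\le t}e^{-c(t-s)}|n(s)|.
$$

*Proof.* Let $\mathbf e$ attain $D(t_0)$, and put $w=u-v\mathbf e$. Split $w$ into its components parallel and orthogonal to $\mathbf e$. Taylor expansion of (6) gives

$$
w=a_\parallel*w_\parallel+a*w_\perp+n+O(\|w_t\|^2).
$$

First drop the last two terms. A solution of $w=k*w$ with $\int e^{\alpha r}|k|<1$ satisfies $\|w_t\|\le e^{-\alpha(t-t_0)}\|w_{t_0}\|$, as one sees by taking the supremum of $e^{\alpha s}|w(s)|$ over $s\le t$. This applies to $w_\parallel$.

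For the other component, $(A*w_\perp)'=w_\perp-a*w_\perp=0$. So $p_0=A*w_\perp/m$ is constant, and $w_\perp-p_0$ solves the equation with kernel $k=a-A$. It therefore decays in the same way. Since $p_0\perp\mathbf e$, the vector $v\mathbf e+p_0$ has length $v+O(D(t_0)^2)$.

Now restore the two terms. For each fixed $T$, Gronwall's inequality gives

$$
D(t_0+s)\le Ce^{-\alpha s}D(t_0)+C_T\Big(D(t_0)^2+\sup_{[t_0,t_0+s]}|n|\Big),\qquad 0\le s\le T.
$$

Choose $T$ with $Ce^{-\alpha T}\le1/4$, then choose $\epsilon_0$ small, and iterate. ∎

Define the averaged position $X=A*y/m$. Its velocity is $p=A*u/m$. Let $\mathbf e=p/|p|$, let $\tau$ be arclength along $X$, and put $\ell=\frac vm\int_0^\infty rA(r)\,dr>0$.

**Lemma 4 (ray equation).** *While $D$ is small, $u$ and $p$ both equal $v\mathbf e+O(D)$, and*

$$
y=X+\ell\mathbf e+O(D),\qquad\frac{d\mathbf e}{d\tau}=\frac{\sqrt{2\pi}}{\kappa\beta}\,\Pi_{\mathbf e}n+O(D^2+D|n|).
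$$

*Proof.* The definition of $D$ gives $p=v\mathbf e+O(D)$ and $|u(t-r)-p(t)|\le CDe^{\alpha r}$. The formula for $y$ follows from $y-X=m^{-1}\int A(r)z_t(r)\,dr$.

Also $|a_t(r)-a(r)|\le CDe^{-(1-\alpha)r}$. Hence, by (7),

$$
mp'=u-a*u=n+\Big(\int(a_t-a)\Big)p+O(D^2).
$$

The projection in $d\mathbf e/d\tau=\Pi_{\mathbf e}p'/|p|^2$ removes the middle term. ∎

## C From Single Deflections to Itineraries

We work in the setting of Section 3. Put $S=L^{1/4}$, and take $h$ so small that $|\mathrm{err}|\le L^{-3}$. The vector

$$
q=G(u_t)+\kappa\nabla F(y)
$$

is continuous in $(t,y^0)$, and $u=q+O(L^{-3})$ for $t\ge S/v$. We call the angle of $q$ the *heading*.

Consider a time $t\ge S/v$ at which $D(t)\le L^{-2}$.

- The run *departs* from $x_i$ if $S\le|y-x_i|\le3S$ and $q\cdot(y-x_i)>0$.
- The run *arrives* at $x_i$ along a given direction with offset $b$ if $y=(-S,b)$ and the heading is at most $L^{-1/2}$ in absolute value. Here the coordinates have origin $x_i$, and the first axis is the given direction.

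An angle $\theta$ is *realizable* at $x_i$ if there are a compact interval $B$ and $\gamma>0$ such that the following two conditions hold for all large $L$.

1. A run that arrives at time $t_0$ with offset in $B$ departs at time $t_0+3S/v$. In between, $|y-x_i|\le3S$ and $q\ne0$.
2. Its final heading, followed continuously from arrival, is below $\theta-\gamma$ when the offset is one endpoint of $B$, and above $\theta+\gamma$ when it is the other.

**Lemma 5.** *Consider the polygonal routes $x_0,x_{i_1},x_{i_2},\dots$ in which no leg has a true point in its interior and every turning angle is realizable at its vertex. For $L$ large and then $h$ small, every such route gives the itinerary of a run initialized as in (3).*

*Proof.* There are finitely many legs and turning angles, so one small $\gamma$ serves for all of them. Decrease $\gamma$ so that, for each leg, the triangle with apex at its start, the leg as altitude and half-angle $2\gamma$ contains no third true point.

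Write $y^0=x_0+(\cos\varphi,\sin\varphi)$ and $i_0=0$. We construct nested compact intervals $J_n$ of angles $\varphi$ with the following property. The runs in $J_n$ have visited $V_{i_1},\dots,V_{i_n}$, and they depart from $x_{i_n}$ at a time that is continuous in $\varphi$. Their headings relative to the next leg have range exactly $[-\gamma,\gamma]$.

*Start.* With $F=0$ and $\mathrm{err}=0$, the solution of (5) moves along the line through $x_0$ and $y^0$. Its initial outward speed is $\kappa w_0g(1)>0$, and differentiation gives

$$
u'=u\Big(-1+\kappa w_0e^{-t}g'(|y-x_0|)+\kappa\int_0^te^{-s}g'(z_t(s))\,ds\Big).
$$

So $u>0$, and $u\to v$ by Lemma 2.

Fix a large $T$. For $L$ large and $h$ small, the actual run is close to this solution on $[0,T]$, uniformly in $\varphi$. On $[T,T+2S/v]$ we have $n=O(e^{-t}+L^{-3})$. By Lemmas 3 and 4, the run departs from $x_0$ at time $T+2S/v$, with heading within $1/4$ of $\varphi$. The intermediate value theorem gives $J_0$.

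*Flight.* Take $\varphi\in J_n$. While the run is at least $S/2$ from all the data, $n=O(L^{-3})$. By Lemmas 3 and 4, over a time $O(L)$ its heading changes by $O(L^{-2})$, and it stays within $O(L^{-1})$ of a straight line.

The departure condition and the choice of $\gamma$ keep it that far from the data until it crosses the line perpendicular to the leg at distance $S$ before $x_{i_{n+1}}$. It meets no third region on the way. At the crossing, $D=O(L^{-3})$. The crossing is transversal, so its time and offset are continuous in $\varphi$.

The initial headings $\pm\gamma$ give offsets of opposite signs and of order $L$. Hence, on a subinterval of $J_n$, the offsets have range exactly $B$, the interval for the next required turn. A bounded offset forces the heading to be $O(S/L)$, so these runs arrive at $x_{i_{n+1}}$.

*Turn.* Realizability and the intermediate value theorem now give $J_{n+1}\subset J_n$.

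The requirements on $L$ and $h$ do not depend on $n$ or on the route. Any $\varphi\in\bigcap_nJ_n$ has the required itinerary. ∎

## D Proof of Theorem 1

By general position, the turning angles form a finite set with $0<|\theta|\le\pi$. By Lemma 5, it suffices to show that each is realizable at a point of given weight $w$ when $v$ is small. We first take $v$ small and then $L$ large. Constants are independent of $v$, except in terms that vanish as $L\to\infty$.

Put the true point at the origin, and let $U=\kappa wK/v^2$.

**The comparison orbits.** Consider Newton's equation $\ddot y=\nabla U(y)$, with unit speed at infinity and impact parameter $b>0$. In polar coordinates,

$$
r^2\dot r^2=r^2(1+2U(r))-b^2.
$$

Let $\rho$ be the largest solution of $(\rho^2-2)U(\rho)=1$. Then $\rho^2\sim4\log(1/v)$, and for small $v$,

$$
\begin{aligned}
&|\nabla U|\le C/\rho,\quad\|\nabla^2U\|\le C&&\text{for }|y|\ge\rho-1/\rho,\\
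&|\nabla U|+\|\nabla^2U\|\le v^2e^{-|y|}&&\text{for }|y|\ge3\rho/2.
\end{aligned}\tag{9}
$$

The function $r^2(1+2U(r))$ is strictly increasing for $r>\rho$ and has zero derivative at $\rho$. Call its value there $b_c^2$, so that $\rho<b_c=(1+o(1))\rho$.

For $b>b_c$, the orbit has closest approach $r_b>\rho$. It is deflected through the angle

$$
\Theta(b)=2\int_{r_b}^\infty\frac{b\,dr}{r\sqrt{r^2(1+2U(r))-b^2}}-\pi,
$$

which is continuous in $b$. By (9), $\Theta(2\rho)=O(v^2)$. At $b=b_c$ the radicand has a double zero, so Fatou's lemma gives $\Theta(b)\to\infty$ as $b\downarrow b_c$.

Let $b_1$ be the largest $b<2\rho$ with $\Theta(b)=4$, and let $B=[b_1,2\rho]$. For $b\in B$ the orbit sweeps a polar angle of at most $\pi+4$. Inside the disc of radius $3\rho$, its angular velocity is at least $1/(9\rho)$. It therefore spends a time at most $C\rho$ in that disc.

**A second-order equation for the run.** Suppose a run arrives at time $t_0$ with offset $b\in B$. Define

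$$
\psi(c)=\kappa\int_0^\infty e^{-s}g'(cs)\,ds-1=\kappa\int_0^\infty se^{-s}K(cs)\,ds-1.
$$

This function is strictly decreasing, vanishes at $v$, and is $O(v^2)$ on $[0,2v]$. In (8), replace $z_t(s)$ by $sq(t)$ and collect all errors in a term $E$:

$$
q'=v^2\nabla U(y)+v^2\nabla^2U(y)\,q+\psi(|q|)\,q+E. \tag{10}
$$

We work for $t\le t_0+3S/v$, as long as $v/2\le|q|\le2v$. The estimates below show that this bound on $|q|$ persists.

We have $\|\nabla g(z)-\nabla g(z')\|\le C(|z|+|z'|)|z-z'|$ and $D(t_0)\le L^{-2}$. Therefore

$$
|E(t)|\le Cv^2\int_0^\infty s^2e^{-s}\operatorname*{osc}_{[\max(t_0,t-s),\,t]}q\;ds+O(L^{-2}).
$$

In particular, $|E|\le Cv^3$ and $\int_{t_0}^t|E|\le Cv^2\int_{t_0}^t|q'|+O(L^{-1})$.

Let $P(t)=\int_{t_0}^tv^2(|\nabla U|+2v\|\nabla^2U\|)$ be the impulse received up to time $t$. The sign of $\psi$ gives

$$
\frac d{dt}\big||q|-v\big|\le-|\psi||q|+P'+|E|. \tag{11}
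$$

Integrate (11) and combine it with $|q'|\le|\psi||q|+P'+|E|$. For small $v$ this yields

$$
\int_{t_0}^t\big(|q'|+|\psi||q|\big)\le CP(t)+O(L^{-1}),\qquad\int_{t_0}^t|E|\le Cv^2P(t)+O(L^{-1}). \tag{12}
$$

**Approach.** Until the first coordinate $y_1$ reaches $-3\rho$, (9) and (12) give

$$
q/v=(1,0)+O\big(v^2e^{-|y_1|}+L^{-1/2}\big).
$$

At $y_1=-3\rho$, the pair $(y,q/v)$ is therefore within $O(v^2)$ of the position and velocity of the comparison orbit with impact parameter $b$.

**Turn.** In the slow time $vt$, equation (10) is Newton's equation for $(y,q/v)$ with an error $O(v)$, provided $|y|\ge\rho-1/\rho$. Follow both motions until the comparison orbit leaves the disc of radius $3\rho$. This takes slow time $O(\rho)$.

By (9) and Gronwall's inequality, their difference is at most $ve^{C\rho}$. This is $o(1/\rho)$ as $v\to0$, so the condition on $|y|$ persists. The impulse received so far is $O(v)$.

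**Exit.** The comparison orbit leaves the disc with radial velocity at least $0.7$, because $b\le2\rho$. After this, the heading of the run changes at a rate of at most $2(P'+|E|)/v$.

As long as the heading has changed little, the run moves outward, and (9) bounds the additional impulse by $O(v^3)$. By (12), the total of $\int|E|$ is also $O(v^3)$. So the remaining change of heading is $O(v^2)$. By (11), the speed stays equal to $v(1+o(1))$.

At time $t_0+3S/v$, the run is thus moving outward at distance $(2+o(1))S$. Its heading is $-\Theta(b)+o(1)$, uniformly for $b\in B$.

It remains to bound $D$. By (12), the interval $[t_0+1.5S/v,\;t_0+2S/v]$ contains a subinterval of length $\sqrt S$ on which $\int(|q'|+|\psi||q|)=O(S^{-1/2})$. At the right end of this subinterval, $D\to0$ as $L\to\infty$. From then on $n=O(L^{-3})$, and Lemma 3 gives $D(t_0+3S/v)\le L^{-2}$.

The endpoints of $B$ give headings $-4+o(1)$ and $o(1)$. Hence each fixed $\theta\in[-\pi,0)$ is realizable for small $v$. Reflection gives the positive angles. ∎

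## E Proof of Theorem 2

Consecutive increments $j,j'$ require a turn through $\pi(j+j')/N\le3\pi/N$. The initial leg counts as an increment of $1$. Put $\delta=1/N$. By Lemma 5, it suffices to realize all angles with $|\theta|\le3\pi\delta$. We take $B=[-1,1]$. Constants depend only on $\kappa$.

Consider a run that arrives at the origin with offset $b\in B$. During the next $3S/v$ time units, $|n|\le C\delta e^{-|y|}+O(L^{-3})$. Since the speed is bounded, Lemma 3 gives $D\le C\delta e^{-c|y|}+O(L^{-2})$. By Lemma 4, the angle $\vartheta$ of $\mathbf e$ satisfies

$$
\frac{d\vartheta}{d\tau}=\frac{\sqrt{2\pi}\,\delta}\beta\,\mathbf e^\perp\cdot\nabla K(y)+O\big(\delta^2e^{-c|y|}+L^{-2}\big). \tag{13}
$$

As long as $|\vartheta|\le1$, the coordinate $X_1$ grows at rate at least $1/2$. Integrating (13) gives

$$
|\vartheta|\le C\delta e^{c\min(X_1,0)}+O(L^{-1/2}).
$$

So the bound $|\vartheta|\le1$ persists, and the run departs at the required time. A second integration, together with $y=X+\ell\mathbf e+O(D)$, gives

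$$
y=(X_1+\ell,\;b)+O\big(\delta(1+|X_1|)+L^{-1/4}\big).
$$

Substitute this into (13). As $L\to\infty$, the final heading is

$$
\frac{\sqrt{2\pi}\,\delta}\beta\int_{\mathbb R}\partial_2K(s,b)\,ds+O(\delta^2)+o(1)=-\frac{2\pi\delta}\beta\,g(b)+O(\delta^2)+o(1).
$$

By Lemma 1(c), $2\pi g(1)/\beta>3\pi$. For $N$ large and then $L$ large, the endpoints $b=\pm1$ therefore give headings beyond $\mp3\pi\delta$, with a margin independent of $L$. ∎

## F Proof of Theorem 3

Take $N_g=1$ until the last step. Put $\delta=1/N$, $\varepsilon=\sqrt\delta$ and $R=NL/2\pi$. Constants depend on $\kappa$, $L$ and $d$, but not on $N$.

Near the circle we use coordinates $(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$. Here $\xi/R$ is the polar angle, $R+\eta_1$ is the polar radius, and the other components of $\eta$ are orthogonal to the plane of the circle. The squared distance to the $j$th true point is

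$$
|\eta|^2+4R(R+\eta_1)\sin^2\frac{\xi-jL}{2R}.
$$

Hence, for $|\eta|\le2$, the following expansion holds together with its first derivatives:

$$
U:=\frac{\sqrt{2\pi}}\beta F=\delta\,\Phi(\xi)K(\eta)+O(\delta^2),\qquad\Phi(\xi):=\frac{\sqrt{2\pi}}\beta\sum_{j\in\mathbb Z}K(\xi-jL). \tag{14}
$$

The periodic function $\Phi$ has mean $\bar\Phi=2\pi/(\beta L)$, so $1/R=\delta\beta\bar\Phi$. It is nonconstant, since its Fourier coefficients are positive. On all of $\mathbb R^d$, the first two derivatives of $F$ are $O(\delta)$.

**Step 1: leaving rest.** Choose $\xi_0$ with $\Phi'(\xi_0)>0$. Let $y^0=(\xi_0,0)$, let $\mathbf e_0$ be the unit tangent there, and write $\Pi=\Pi_{\mathbf e_0}$. In Steps 1–3 we consider (5) with $f^0=0$ and $\mathrm{err}=0$. As in (7) and (8),

$$
u(t)=\kappa(1-e^{-t})\nabla F(y)+\int_0^t\tilde a_t(r)u(t-r)\,dr,\qquad\tilde a_t(r)=\kappa\int_r^te^{-s}K(z_t(s))\,ds\ge0, \tag{15}
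$$

$$
u'=-u+\kappa\nabla F(y)+\kappa\Big((1-e^{-t})\nabla^2F(y)+\int_0^te^{-s}\nabla g(z_t(s))\,ds\Big)u. \tag{16}
$$

By (14), on a ball of small fixed radius $r_0$ around $y^0$,

$$
\mathbf e_0\cdot\nabla F\ge\delta/C_0,\qquad|\Pi\nabla F|\le C_0\delta\big(\delta+|\Pi(y-y^0)|\big).
$$

We may assume $C_0^2r_0\le1/4$. Define the convex cone $\mathcal C=\{w:|\Pi w|\le2C_0^2\delta\,\mathbf e_0\cdot w\}$. If $y$ is in the ball and $y-y^0\in\mathcal C$, these inequalities put $\nabla F(y)$ in the interior of $\mathcal C$. Conversely, while $\nabla F(y)\in\mathcal C$, the Neumann series of (15) gives $u\in\mathcal C$, and hence $y-y^0\in\mathcal C$. Therefore $u\in\mathcal C$ until the exit time $t_0$ from the ball.

The time $t_0$ is finite, since $\mathbf e_0\cdot u\ge\kappa(1-e^{-t})\delta/C_0$. It tends to infinity with $N$, since Gronwall's inequality gives $|u|\le C\delta e^{\kappa t}$.

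If $r_0$ is small, then (16) and $\kappa>1$ give $(\mathbf e_0\cdot u)'\ge c\,\mathbf e_0\cdot u$ on $[T_0,t_0]$, for a fixed large $T_0$. Integrating gives $\mathbf e_0\cdot u(t_0)\ge cr_0/2$.

**Step 2: reaching the free speed.** By (16), the functions $u(t_0+\cdot)$ are uniformly bounded and Lipschitz. Any subsequential limit $\bar u$ as $N\to\infty$ solves $\bar u(t)=G(\bar u_t)$ on $\mathbb R$. It is parallel to $\mathbf e_0$ for $t\le0$, and hence for all $t$ by (7). Its component along $\mathbf e_0$ is positive at $0$, and hence everywhere by (8). Lemma 2 gives $\bar u\to v\mathbf e_0$.

Fix a small $\epsilon_1\le\epsilon_0$. Since the conclusion above holds for every subsequential limit, there are $T,c_0>0$ with the following property for all large $N$. At some time $t_1\in[t_0,t_0+T]$ we have $D(t_1)\le\epsilon_1$, and $|u|\ge c_0$ on $[t_0-2,t_1]$.

Now apply Lemma 3 with $n=O(\delta+e^{-t})$. At a time $t_2=t_1+C\log N$, after decreasing $c_0$ if necessary,

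$$
D(t_2)\le C\delta,\qquad e^{-t_2}\le\delta^2,\qquad|u|\ge c_0\text{ on }[t_0-2,t_2].
$$

**Step 3: keeping the direction.** Let $\gamma(t)=2C_0^2\delta+C_1\delta(t-t_0+2)_+$. We claim that $|\Pi u|\le\gamma(t)\,\mathbf e_0\cdot u$ up to time $t_2$, if $C_1$ is large. For large $N$ we have $\gamma(t_2)\le1$.

The claim holds up to $t_0$, with strict inequality at $t_0$. Suppose that equality first occurs at a time $t\in(t_0,t_2]$. Apply the sublinear function $w\mapsto|\Pi w|-\gamma(t)\,\mathbf e_0\cdot w$ to (15):

$$
0\le C\delta-\int_0^t\tilde a_t(r)\big(\gamma(t)-\gamma(t-r)\big)\,\mathbf e_0\cdot u(t-r)\,dr.
$$

The integrand is nonnegative, and the range $1\le r\le2$ contributes at least $cC_1\delta$. This is a contradiction for large $C_1$.

Thus, up to time $t_2$, the velocity is within an angle $O(\delta\log N)$ of the local tangent, and the point is within $O(\delta\log^2N)$ of the circle.

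For each fixed large $N$, we now use continuous dependence on $[0,t_2]$. Take $y^0$ in a small neighborhood, and take $h$ and $\sup|\nabla f^0|$ small, counting the contribution of $f^0$ as part of $\mathrm{err}$. The bound on the distance from the circle, and the bounds on the angle and on $D$ at time $t_2$, then persist with larger constants. We also require $|\mathrm{err}|\le\delta^2$ for all time.

**Step 4: averaging.** For $t\ge t_2$ we have $n=\kappa\nabla F(y)+O(\delta^2)$, so $D=O(\delta)$ by Lemma 3. Put $Y=X+\ell\mathbf e$. By Lemma 4, $y=Y+O(\delta)$ and

$$
\frac{dY}{d\tau}=\mathbf e+\ell\frac{d\mathbf e}{d\tau},\qquad\frac{d\mathbf e}{d\tau}=\Pi_{\mathbf e}\nabla U(Y)+O(\delta^2).
$$

Let $(\xi,\eta)$ be the coordinates of $Y$, and let $\varepsilon\omega\in\mathbb R^{d-1}$ be the components of $\mathbf e$ along the $\eta$-directions. By Step 3, both $\eta$ and $\omega$ are $o(1)$ at time $t_2$ as $N\to\infty$.

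While $|\eta|\le2$ and $\omega$ is bounded, $d\xi/d\tau=1+O(\varepsilon^2)$, so we may use $\xi$ as the independent variable. Let $\mathbf r=(1,0,\dots,0)$. The rotation of the coordinate frame adds $\mathbf r/R+O(\varepsilon^4)$ to $(\varepsilon\omega)'$. With $K$ and its derivatives evaluated at $\eta$, (14) gives

$$
\begin{aligned}
\eta'&=\varepsilon\omega+\varepsilon^2\ell\,\Phi\nabla K+O(\varepsilon^3),\\
\omega'&=\varepsilon\big(\beta\bar\Phi\,\mathbf r+\Phi\nabla K\big)-\varepsilon^2\Phi'K\,\omega+O(\varepsilon^3).
\end{aligned}
$$

Choose periodic functions with $\Phi_1'=\Phi-\bar\Phi$ and $\Phi_2'=\Phi_1$. Define

$$
\begin{aligned}
\hat\eta&=\eta-\varepsilon^2(\Phi_2+\ell\Phi_1)\nabla K,\\
\hat\omega&=\omega-\varepsilon\Phi_1\nabla K-\varepsilon\ell\beta\bar\Phi\,\mathbf r+\varepsilon^2\big(\Phi_2\nabla^2K+\Phi K\big)\omega.
\end{aligned}
$$

On differentiating, all the periodic terms of order $\varepsilon$ and $\varepsilon^2$ cancel. What remains is

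$$
\hat\eta'=\varepsilon\hat\omega-\varepsilon^2\ell\,\nabla W(\hat\eta)+O(\varepsilon^3),\qquad\hat\omega'=-\varepsilon\nabla W(\hat\eta)+O(\varepsilon^3), \tag{17}
$$

where $W(\eta)=-\bar\Phi\,\big(K(\eta)+\beta\eta_1\big)$.

**Step 5: trapping.** Consider the set

$$
\Omega=\{|\hat\eta|\le3/2,\ |\hat\omega|^2\le2\bar\Phi\}.
$$

By Lemma 1(c), the energy $\frac12|\hat\omega|^2+W(\hat\eta)$ is at least $-0.94\,\bar\Phi$ on $\partial\Omega$. At time $t_2$ it equals $-\bar\Phi+o(1)$.

The critical points of $W$ solve $g(\eta)=\beta\mathbf r$. Since $g(0.45)>\beta$ and $g(3/2)>\beta$, there is exactly one with $|\eta|\le3/2$. Call it $\eta_*$. It has $|\eta_*|<0.45$, and it is a nondegenerate minimum. On this ball, therefore, $|\hat\eta-\eta_*|\le C|\nabla W(\hat\eta)|$, and $W(\hat\eta)-W(\eta_*)$ is comparable to $|\hat\eta-\eta_*|^2$.

For a small fixed $c_1>0$, put

$$
H=\tfrac12|\hat\omega|^2+W(\hat\eta)-W(\eta_*)-\varepsilon c_1\,\hat\omega\cdot(\hat\eta-\eta_*).
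$$

On $\Omega$, this function is comparable to $|\hat\omega|^2+|\hat\eta-\eta_*|^2$. By (17),

$$
H'=-\varepsilon^2\Big(\ell|\nabla W|^2+c_1|\hat\omega|^2-c_1\nabla W\cdot(\hat\eta-\eta_*)\Big)+O(\varepsilon^3)\le-c\,\varepsilon^2H+C\varepsilon^3.
$$

So $H$ never exceeds the larger of its initial value and $C\varepsilon/c$. For large $N$, both are below the minimum of $H$ on $\partial\Omega$. The run therefore never leaves $\Omega$, which proves (a).

Since $d\xi/d\tau=1+O(\delta)$ and $D=O(\delta)$, (b) follows. Finally, $\limsup H=O(\varepsilon)$, so the distance from the circle is eventually at most $0.45+O(N^{-1/4})$. The steps have length $O(h)$, and this gives (c).

**Step 6: several rings.** Suppose that every generated point has so far stayed within distance $3$ of its own circle. For a given point, count the other rings and the trails of the other generated points as part of $\mathrm{err}$. Their contribution is as small as we wish, uniformly in time, once the rings are far enough apart. Steps 1–5 then keep every point within distance $2$ of its circle. Hence the supposition never fails, and the conclusions hold for all $N_g$ points. ∎
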